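# A Short Convergence Proof for Federated Learning Beyond Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bedi et al. (2022) for `FedBC`, a primal-dual method for non-convex federated learning. Squaring the optimality condition of one device bounds a convex quadratic model of the global objective at that device's output. The server returns a convex combination of these outputs, so the bound passes to the new global model. Summing over rounds completes the proof. The argument needs no Lagrangian potential, no consensus estimate and no analysis of the dual step. It covers device sampling and stochastic local solvers, and it removes two of the five terms in the original bound.

## 1. Introduction

In federated learning (FL), $N$ devices cooperate through a server to solve

$$
\min_{x\in\mathcal X}\ f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}
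$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, and the smooth, possibly non-convex loss $f_i$ is known only to device $i$. The `FedBC` algorithm of Bedi et al. (2022) lets each local model deviate from the global one within a tolerance $\gamma_i$. Each device maintains a Lagrange multiplier, which serves both as its proximal coefficient and as its weight at the server.

The main result of Bedi et al. (2022, Theorem 4.5) states that the global models $z^t$ satisfy

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2
=\mathcal O\Big(\frac{B_0}{T}\Big)+\mathcal O(\epsilon)+\mathcal O(\delta^2)+\mathcal O(\alpha)+\mathcal O\Big(\frac1{NT}\sum_{i=1}^N\gamma_i\Big). \tag{2}
$$

Here $\epsilon$ is the accuracy of the local solvers, $\delta$ measures heterogeneity, and $\alpha$ is the dual step size. The constant $B_0$ is the initial gap $f(z^0)-\min_{\mathcal X}f$ plus a nonnegative term. The hidden constants depend on the smoothness parameters, the range of the multipliers and the sampling parameters.

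The original proof follows the Lagrangian through the primal, dual and server updates, and separately controls the disagreement between devices. Since (2) concerns only the global model, it is natural to ask:

*Can the convergence of `FedBC` be read directly from the values $f(z^t)$?*

We show that it can.

**Contributions.**

**(1)** We prove (2) from one inequality about a single device, followed by Jensen's inequality and a telescoping sum. The complete argument is in Appendices A and B and relies on no outside result.

**(2)** The resulting bound (Theorem 4.4) has explicit constants and contains neither $\alpha$ nor $\gamma_i$.

**(3)** We drop three requirements of the original proof: an upper bound on the multipliers in terms of the smoothness constants, uniform device sampling, and the initialization $x_i^0=z^0$.

**Related Works.** The only earlier proof of (2) that we know is that of Bedi et al. (2022), which builds on the ADMM-style analysis of FedPD (Zhang et al., 2021). Proximity constraints in place of consensus appear earlier in Koppel et al. (2017).

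The closest argument to ours is the analysis of FedProx by Li et al. (2020). From it we take the idea of using $f(z^t)$ as the potential and treating an inexact proximal step as a perturbed gradient step. That analysis assumes relative bounds on dissimilarity and local error. Yuan and Li (2022) instead treat Lipschitz losses. Both works use a proximal coefficient common to all devices and an unbiased average over the sampled devices. Neither property holds for `FedBC`, whose weights depend on the current local outputs.

Descent up to an error floor is classical for gradient methods with errors; see Bertsekas and Tsitsiklis (2000) for such methods and Ajalloeian and Stich (2020) for bounds of the form obtained here. Wang and Ji (2022) use a uniform bound on gradient divergence to handle arbitrary participation in FedAvg. Our ingredients are therefore standard. The saving comes from applying them to each device *before* averaging, in a form where the length of the local step never has to be estimated.

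## 2. Problem Formulation

Given tolerances $\gamma_i\ge0$, Bedi et al. (2022) replace (1) by

$$
\min_{z,x_1,\dots,x_N\in\mathcal X}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \|x_i-z\|^2\le\gamma_i\ \text{ for all } i .
$$

Device $i$ contributes the term

$$
\mathcal L_i(x_i,z,\lambda_i)=f_i(x_i)+\lambda_i\big(\|x_i-z\|^2-\gamma_i\big)
$$

to the Lagrangian. The multipliers are kept in an interval $\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $0<\lambda_{\min}\le\lambda_{\max}$. We write $\mathcal P_\Lambda$ for the projection onto $\Lambda$ and set $\kappa:=\lambda_{\max}/\lambda_{\min}$.

## 3. The `FedBC` Algorithm

**Algorithm 1** (Bedi et al., 2022). Start from $z^0,x_i^0\in\mathcal X$ and $\lambda_i^0\in\Lambda$. In each round $t=0,\dots,T-1$:

1. The server samples a set $\mathcal S_t$ of $S$ devices and sends them $z^t$. The other devices keep their variables.
2. Each $j\in\mathcal S_t$ calls a local oracle, which returns an approximate stationary point $x_j^{t+1}$ of $\mathcal L_j(\cdot,z^t,\lambda_j^t)$.
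3. Each $j\in\mathcal S_t$ sets $\lambda_j^{t+1}=\mathcal P_\Lambda\big[\lambda_j^t+\alpha(\|x_j^{t+1}-z^t\|^2-\gamma_j)\big]$.
4. The server sets

$$
z^{t+1}=\sum_{j\in\mathcal S_t}w_j^t\,x_j^{t+1},\qquad w_j^t:=\frac{\lambda_j^{t+1}}{\sum_{k\in\mathcal S_t}\lambda_k^{t+1}} . \tag{3}
$$

As in the original analysis, the oracle returns a point of the domain $\mathcal X$, and its accuracy is measured by the residual

$$
e_j^t:=\nabla f_j(x_j^{t+1})+2\lambda_j^t\,(x_j^{t+1}-z^t). \tag{4}
$$

A call to a deterministic oracle achieves $\|e_j^t\|^2\le\epsilon_j$, and a call to a stochastic oracle achieves this in expectation. In both cases,

$$
\mathbb E\big[\|e_j^t\|^2\ \big|\ j\in\mathcal S_t\big]\le\epsilon:=\max_i\epsilon_i . \tag{5}
$$

By (3) and the convexity of $\mathcal X$, every $z^t$ lies in $\mathcal X$.

## 4. Convergence Analysis

We work under the assumptions of Bedi et al. (2022).

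**Assumption 4.1 (Domain).** The convex domain $\mathcal X$ is compact and contains a stationary point of each local problem.

**Assumption 4.2 (Smoothness).** Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathcal X$. We write $L:=\max_iL_i$.

**Assumption 4.3 (Heterogeneity).** For all devices $i,j$, all $a,b\in\Lambda$ and all $x\in\mathcal X$,
$$\|a\nabla f_i(x)-b\nabla f_j(x)\|\le\delta .$$

Bedi et al. fix the interval $\Lambda$ inside the proofs of their Lemmas B.1 and B.2, where they require

$$
\lambda_i^t\ge 1+L_i\qquad\text{and}\qquad\lambda_{\max}<(1+L_i)^2/L_i\qquad\text{for all } i,t. \tag{6}
$$

The projection enforces the first requirement when $\lambda_{\min}\ge1+L$. We need only $\lambda_{\min}\ge L$, and we do not use the second requirement.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, let $\lambda_{\min}\ge L$, and put $\Delta:=f(z^0)-\min_{\mathcal X}f$. For every $T\ge1$, every $\alpha>0$ and all $\gamma_i\ge0$, Algorithm 1 satisfies*

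$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2\ \le\ \frac{4\lambda_{\max}\Delta}{T}+4\kappa^2\epsilon+\frac{4\delta^2}{\lambda_{\min}\lambda_{\max}} . \tag{7}
$$

*In particular, (2) holds.*

We prove the theorem in Appendix B. The expectation covers both device sampling and oracle noise. The three terms in (7) correspond to the first three terms of (2), and their coefficients depend only on $\Lambda$. The parameters $\alpha$ and $\gamma_i$ are absent because the proof uses just one property of the dual update: it returns a point of $\Lambda$.

The original proof has four parts:

- It bounds the gradient of the Lagrangian by the movement of the local models.
- It bounds that movement by splitting the change in the Lagrangian into primal, dual and server contributions.
- It controls the consensus error through pairwise distances between local models, which requires the upper bound in (6).
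- It bounds the final Lagrangian from below.

Our proof uses none of these estimates. It never compares two local models, and it invokes (4) only for devices that take part in the round.

We also use only part of Assumption 4.3. Taking $a=b=\lambda_{\max}$ and averaging over $i$ gives

$$
\|\nabla f(x)-\nabla f_j(x)\|\le\zeta:=\delta/\lambda_{\max}\qquad\text{for all } j \text{ and } x\in\mathcal X, \tag{8}
$$

and nothing more is needed. This distinction matters. With $i=j$ and $a\ne b$, the assumption forces $(\lambda_{\max}-\lambda_{\min})\|\nabla f\|\le\delta$ throughout $\mathcal X$. That yields an $\mathcal O(\delta^2)$ bound unrelated to the algorithm, whose constant blows up as $\Lambda$ shrinks and which is void when $\Lambda$ is a point. Theorem 4.4 does not rely on this effect. It holds under the usual gradient divergence condition (8) alone, with $\delta$ defined as $\lambda_{\max}\zeta$.

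One may also read the first condition in (6) device by device, without assuming that the projection enforces it. The same proof covers this reading.

**Corollary 4.5 (Device-wise Multiplier Bounds).** *In Theorem 4.4, replace $\lambda_{\min}\ge L$ by the condition that $\lambda_i^t\ge1+L_i$ for all $i,t$. Then (7) holds with $8\delta^2/\lambda_{\max}$ added to its right-hand side. In particular, (2) holds.*

The proof is in Appendix C.

## 5. Examples

Three scalar examples, each with $L=1$, show which features of Theorem 4.4 are necessary. They are not used in the proof.

**The $\epsilon$ term is needed.** Take $N=1$, $f(x)=x^2/2$ on $[-1,1]$, $\Lambda=\{2\}$ and $z^0=\sqrt\epsilon\le1$. Then $\delta=0$. An oracle that returns $z^t$ satisfies (5), and $|f'(z^t)|^2=\epsilon$ for all $t$.

**The $\delta^2$ term is needed.** Take $N=2$, $f_{1,2}(x)=(x\mp c)^2/2$ on $[-c,c]$ and $\Lambda=\{2\}$, so that $\delta=4c$. Sample one device uniformly in each round and solve its problem exactly. Then $z^{t+1}=(4z^t\pm c)/5$ with an independent fair sign. Hence $\mathbb E|f'(z^t)|^2\ge c^2/25=\delta^2/400$ for all $t\ge1$.

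**Some lower bound on the multipliers is needed.** Take $N=1$, $f(x)=-x^2/2$ on $[-1,1]$, $\Lambda=\{1/4\}$ and $z^0=1$. The only point with zero residual is $-z^t$. With $\epsilon=\delta=0$ we get $|f'(z^t)|=1$ for all $t$, whatever $\alpha$ and $\gamma_1$ are. So for oracles specified by (5), the bound (2) fails if $\Lambda$ is unrestricted.

## 6. Conclusions

The convergence of the global model in `FedBC` follows from a bound on each local step and the convexity of a quadratic. The argument applies to any rule that keeps the multipliers in $\Lambda$ and to any rule for choosing $S$ devices. A theoretical account of the benefits of dual ascent or of positive tolerances will therefore need a finer guarantee than (2).

# Appendix

## A. Preliminary Results

The gradient $\nabla f$ is $L$-Lipschitz on the convex set $\mathcal X$. So for $z,z+d\in\mathcal X$ we have the usual descent inequality

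$$
f(z+d)-f(z)-\langle\nabla f(z),d\rangle=\int_0^1\langle\nabla f(z+sd)-\nabla f(z),d\rangle\,ds\le\frac L2\|d\|^2 . \tag{9}
$$

For a fixed round $t$, write $g:=\nabla f(z^t)$ and $d_j:=x_j^{t+1}-z^t$.

**Lemma A.1.** *Let Assumption 4.2 and (8) hold. If $j\in\mathcal S_t$ and $\lambda_j^t\ge L_j$, then*

$$
\langle g,d_j\rangle+\frac{\lambda_j^t}{2}\|d_j\|^2\ \le\ \frac{\|e_j^t\|^2+\zeta^2}{\lambda_{\min}}-\frac{\|g\|^2}{4\lambda_{\max}} .
$$

*Proof.* Put $\lambda=\lambda_j^t$. By (4),

$$
g+2\lambda d_j=e_j^t+\big[\nabla f(z^t)-\nabla f_j(z^t)\big]+\big[\nabla f_j(z^t)-\nabla f_j(x_j^{t+1})\big].
$$

The first bracket has norm at most $\zeta$, and the second has norm at most $L_j\|d_j\|\le\lambda\|d_j\|$. Taking squared norms and using $(a+b+c)^2\le4a^2+4b^2+2c^2$ gives

$$
\|g\|^2+4\lambda\langle g,d_j\rangle+4\lambda^2\|d_j\|^2\ \le\ 4\|e_j^t\|^2+4\zeta^2+2\lambda^2\|d_j\|^2 .
$$

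Subtract $\|g\|^2+2\lambda^2\|d_j\|^2$ from both sides, divide by $4\lambda$, and use $\lambda_{\min}\le\lambda\le\lambda_{\max}$ on the right. ∎

## B. Proof of Theorem 4.4

*Proof.* By (3), $z^{t+1}-z^t=\sum_{j\in\mathcal S_t}w_j^td_j$ is a convex combination of the local steps. Inequality (9) and the convexity of $\|\cdot\|^2$ give

$$
f(z^{t+1})-f(z^t)\ \le\ \sum_{j\in\mathcal S_t}w_j^t\Big(\langle g,d_j\rangle+\frac L2\|d_j\|^2\Big). \tag{10}
$$

Since $L_j\le L\le\lambda_j^t$, Lemma A.1 bounds each term in parentheses. The weights sum to one and satisfy $w_j^t\le\kappa/S$, so on every sample path

$$
f(z^{t+1})-f(z^t)\ \le\ -\frac{\|\nabla f(z^t)\|^2}{4\lambda_{\max}}+\frac1{\lambda_{\min}}\Big(\zeta^2+\frac\kappa S\sum_{j\in\mathcal S_t}\|e_j^t\|^2\Big). \tag{11}
$$

By (5), $\mathbb E\sum_{j\in\mathcal S_t}\|e_j^t\|^2\le\epsilon\sum_{j=1}^N\mathbb P(j\in\mathcal S_t)=S\epsilon$. Take expectations in (11), sum over $t=0,\dots,T-1$, and use $f(z^0)-f(z^T)\le\Delta$ to obtain

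$$
\frac1{4\lambda_{\max}}\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2\ \le\ \Delta+\frac{T(\zeta^2+\kappa\epsilon)}{\lambda_{\min}} .
$$

Multiplying by $4\lambda_{\max}/T$ and substituting $\zeta=\delta/\lambda_{\max}$ gives (7). Finally, (7) implies (2), because $\Delta\le B_0$ and $\alpha,\gamma_i\ge0$. ∎

## C. Proof of Corollary 4.5

We replace (9) by a quadratic upper bound with additive slack, in the spirit of Devolder et al. (2014).

*Proof.* Let $k$ be a device with the smallest smoothness constant. Comparing $\nabla f$ with $\nabla f_k$ through (8) gives $\|\nabla f(x)-\nabla f(y)\|\le L_k\|x-y\|+2\zeta$ on $\mathcal X$. The integral in (9) is therefore at most

$$
\frac{L_k}{2}\|d\|^2+2\zeta\|d\|\ \le\ \frac{1+L_k}{2}\|d\|^2+2\zeta^2 .
$$

Thus (10) holds with $1+L_k$ in place of $L$ and with $2\zeta^2$ added on the right. Since $\lambda_j^t\ge1+L_j\ge1+L_k$, Lemma A.1 applies as before and gives (11) with the same added term. The rest of Appendix B is unchanged, and the added term contributes $8\lambda_{\max}\zeta^2=8\delta^2/\lambda_{\max}$ to (7). ∎
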